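# Topologies That Guarantee Envy-Freeness in Distance Preservation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphical distance preservation game, $k$ agents occupy distinct vertices of a connected graph, the topology, and each has ideal distances to some of the others. We ask which topologies admit an envy-free allocation *whatever the preferences are*. For $k\ge3$, these are exactly the graphs with $k$ pairwise equidistant vertices: one fixed game, with all ideal distances equal to $1$, fails on every other graph. Consequently, the number of vertices that guarantees envy-freeness at diameter two is exactly the Ramsey number $R(k,k)$. For $k\ge4$ and diameter at most $d$, where $d\ge2$, the threshold is $2^{\Theta(kd)}$. For every fixed $d\ge2$, it stays exponential in $k$ if additive envy $O(\sqrt k)$ is tolerated, and drops to $2^{O(k/\log k)}$ at envy $5\sqrt{k\ln k}$. For $k\ge4$, envy-freeness and jump stability are guaranteed together exactly when the topology has $k$ dominating vertices. For swap stability we have a characterization only for three agents, but we prove that the threshold at diameter two is again $2^{\Theta(k)}$.

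## 1 Introduction

Suppose that you must book the venue for a workshop long before you know who is coming. You know the number of participants, and you know that they will have opinions: some will want a desk beside a coauthor, and others will want a corridor between themselves and a rival. Once you hear these wishes, you may assign the desks as cleverly as you like, but it will be too late to change the building. Which floor plans ensure that nobody will covet somebody else's desk?

The *graphical distance preservation games* of Deligkas et al. (2026a) give this question a precise form. The venue is a graph, called the topology, and every agent pays for the deviations of her actual distances from her ideal ones. Deligkas et al. study how hard it is to decide whether a given game has a stable allocation. In one of their algorithms, they observe that agents placed on pairwise equidistant vertices never envy each other, and that Ramsey's theorem supplies such vertices in every large graph of small diameter.

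This way of avoiding envy looks wasteful, since it ignores the preferences altogether. A planner who knows the preferences can choose among roughly $|V|^k$ allocations of $k$ agents, so one would expect far more topologies to be safe. We show that there are no others.

### 1.1 Our Contribution

We say that a topology *guarantees* a stability notion for $k$ agents if every $k$-agent game on it has an allocation satisfying that notion. Our first result is that, for $k\ge3$, a topology guarantees envy-freeness if and only if it has $k$ equidistant vertices (Theorem 1). Thus, if every game has an envy-free allocation, then one allocation is envy-free in all games. The proof uses a single game in which all ideal distances are $1$. It follows that recognizing these topologies is NP-complete (Corollary 1). A tree of maximum degree $\Delta\ge2$ guarantees envy-freeness for up to $\Delta$ agents and no more, and for a planar topology the limit is $\Theta(\Delta)$ (Theorem 2).

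Next, we determine how large a topology must be before its size alone is a guarantee. For $k\ge3$, the exact threshold is $R(k-1,k)$ for the maximum degree, and $R(k,k)$ for the number of vertices at diameter two (Theorem 3). For diameter $d$, Deligkas et al. show that more than $d^{dk}$ vertices suffice. We remove the factor $\log d$ from the exponent and prove a matching lower bound, so the threshold is $2^{\Theta(kd)}$ for all $k\ge4$ and $d\ge2$ (Theorem 4).

One might blame these large numbers on the demand for exactly zero envy. However, exponentially many vertices are needed already at diameter two even if additive envy $\lambda\sqrt k$ is allowed, for any constant $\lambda$ (Theorem 5). This is tight up to a factor $O(\sqrt{\log k})$ in the envy: at $5\sqrt{k\ln k}$, the threshold is subexponential for every fixed diameter (Theorem 6). Restricting the preferences helps little. The characterization survives when each agent cares about only two others (Theorem 7), and the threshold at diameter two stays exponential for acyclic preferences (Proposition 1).

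Finally, we turn to the other stability notions. For $k\ge4$, an allocation that is both envy-free and jump stable is guaranteed exactly when there are $k$ dominating vertices (Theorem 8). This fails for $k=3$ (Proposition 2). Swap stability and envy-freeness are guaranteed by the same topologies for three agents, but not for four (Propositions 3 and 4). Even so, swap stability also has an exponential threshold at diameter two (Theorem 9).

### 1.2 Related Work

*Distance preservation games* were defined on the unit interval by Aziz et al. (2025a) and on graphs by Deligkas et al. (2026a). The latter paper is the closest to ours. It gives individual games without stable allocations, and the proof of its Theorem 11 contains the sufficiency of equidistant sets and the bound $d^{dk}$. Deligkas et al. (2026b) use Ramsey's theorem in the same way for games with anonymous preferences. Neither paper considers a converse.

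In *seat arrangement* (Bodlaender et al., 2025; Berriaud et al., 2023), agents care only about their neighbors, while in *topological distance games* (Bullinger and Suksompong, 2024), utilities decay with distance. Existence for all preferences has been examined in this literature for particular graphs. For example, Aziz et al. (2025b) obtain it on paths and cycles when preferences are binary and only neighbors may swap. Glitzner (2026) lets the planner design the graph, but after seeing the preferences and under a different stability notion.

The size of a largest equidistant set is known in graph theory as the *equidistant number*; see Chandran et al. (2025). Abiad et al. (2024) prove that it is NP-hard to compute. In sparse classes, van den Heuvel et al. (2019) bound even the chromatic number of exact distance graphs linearly in the maximum degree, with a constant that depends on the distance. We need a bound that holds for all distances at once.

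Our probabilistic lower bounds follow the random graph method of Erdős (1947). Our upper bound for bounded envy adapts an argument of Alon et al. (2008) on nearly regular induced subgraphs.

## 2 The Model

We write $[k]=\{1,\dots,k\}$. A *topology* is a finite, simple, connected graph $G=(V,E)$. A *game* on $G$ has agents $[k]$, where $k\le|V|$. Each agent $a$ has a *relationship set* $M_a\subseteq[k]\setminus\{a\}$ and a positive integer *ideal distance* $d_a(b)$ for each $b\in M_a$. An *allocation* is an injection $\pi\colon[k]\to V$. When $\pi$ is clear, we put $x_{ab}=\operatorname{dist}_G(\pi(a),\pi(b))$. The cost of agent $a$ is
$$\operatorname{cost}(a,\pi)=\sum_{b\in M_a}|d_a(b)-x_{ab}|.$$
The allocation $\pi^{a\leftrightarrow c}$ arises from $\pi$ by exchanging the locations of $a$ and $c$.

**Definition 1.** The *envy* of $a$ towards $c$ is $\operatorname{cost}(a,\pi)-\operatorname{cost}(a,\pi^{a\leftrightarrow c})$, and $a$ *envies* $c$ if it is positive. An allocation has *envy at most $t$* if this quantity is at most $t$ for all $a\ne c$. It is *envy-free* if nobody envies anybody, *swap stable* if no two agents envy each other, and *jump stable* if no agent can lower her cost by relocating to an empty vertex.

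The three stability notions are those of Deligkas et al. (2026a). Our subject is the following property of the topology alone.

**Definition 2.** A topology $G$ *guarantees* a property for $k$ agents if $|V|\ge k$ and every $k$-agent game on $G$ has an allocation with that property.

A set of vertices is *equidistant* if all its pairwise distances are equal, and $\operatorname{eq}(G)$ is the largest size of such a set. At diameter at most two, the equidistant sets are the cliques and the independent sets.

**Observation 1** (Deligkas et al., 2026a). *An allocation onto an equidistant set is envy-free in every game.*

*Proof.* No swap changes the distance between any two agents. ∎

We say that $a$ *likes* $b$ if $d_a(b)=1$, and *dislikes* $b$ if $d_a(b)=|V|$. We set $s_{ab}=1$ and $s_{ab}=-1$ in these two cases, and $s_{ab}=0$ if $b\notin M_a$. In a game with only likes and dislikes, the cost of $a$ equals $\sum_b s_{ab}x_{ab}$ plus a constant. A swap preserves the distance between the two swapping agents, so $a$ does not envy $c$ if and only if
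$$\sum_{b\ne a,c}s_{ab}\,x_{ab}\ \le\ \sum_{b\ne a,c}s_{ab}\,x_{cb}.\tag{1}$$
If all distances under consideration are $1$ or $2$, then every ideal distance above $1$ acts as a dislike. In that case, every game has this form.

**Example 1.** Let agent $1$ like $2$, agent $2$ like $3$, and agent $3$ like $1$. Then (1) gives $x_{12}\le x_{23}\le x_{13}\le x_{12}$, so envy-freeness requires an equidistant triple. In particular, no path is long enough for this game. The analogous cycle of four agents does not force equidistance, as all four have cost zero when placed in order around a $4$-cycle.

Finally, $R(p,q)$ is the least $n$ such that every $n$-vertex graph has a clique of size $p$ or an independent set of size $q$. We use that $R(k-1,k)\le R(k,k)\le4^k$ (Erdős and Szekeres, 1935) and that $R(k,k)>2^{k/2}$ for $k\ge3$ (Erdős, 1947).

## 3 Envy-Freeness

We start with a game that extends Example 1 to any number of agents. In the *seniority game*, every agent $j\ge2$ likes the agents $1,\dots,j-1$, agent $1$ likes everybody else, and there are no other relationships. These preferences do not depend on the topology.

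**Theorem 1.** *For $k\ge3$ and a topology $G$ with at least $k$ vertices, the following are equivalent.*

1. *$G$ guarantees envy-freeness for $k$ agents.*
2. *The $k$-agent seniority game on $G$ has an envy-free allocation.*
3. *$\operatorname{eq}(G)\ge k$.*

*Proof.* The first statement implies the second, and the third implies the first by Observation 1. We show that every envy-free allocation of the seniority game occupies an equidistant set.

For $a\ne b$, put $y_{ab}=x_{ab}-x_{12}$. The two sides of (1) have the same coefficients, so (1) also holds with $y$ in place of $x$. For $j\ge2$, let
$$r_j=\sum_{b<j}y_{jb}\qquad\text{and}\qquad W_j=r_2+\dots+r_j.$$
Thus $W_j$ is the sum of $y$ over all pairs in $[j]$, and $r_2=0$.

An agent $j\ge3$ does not envy any $c<j$, which means that
$$r_j-y_{jc}\ \le\sum_{b<j,\ b\ne c}y_{cb}.\tag{2}$$
Summing over $c<j$ gives $(j-2)\,r_j\le2W_{j-1}$. By induction, $r_j\le0$ for all $j$.

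Next, let $D_a=\sum_{b\ne a}y_{ab}$. Agent $2$ does not envy any $c\ge3$, so $y_{1c}\ge y_{12}=0$, and hence $D_1\ge0$. Agent $1$ does not envy any $c$, so $D_c\ge D_1$. Therefore $2W_k=\sum_cD_c\ge0$. As $W_k$ is the sum of the nonpositive numbers $r_j$, all of them are zero.

Finally, $y$ vanishes on $[2]$. If it vanishes on all pairs in $[j-1]$, then (2) gives $y_{jc}\ge0$ for every $c<j$. These numbers sum to $r_j=0$, so $y$ vanishes on $[j]$. By induction, all distances equal $x_{12}$. ∎

Although Definition 2 has a universal quantifier followed by an existential one, a guarantee therefore has a short certificate.

**Corollary 1.** *Given $G$ and $k\ge3$, it is NP-complete to decide whether $G$ guarantees envy-freeness for $k$ agents.*

*Proof.* An equidistant set of size $k$ is a certificate. Abiad et al. (2024, proof of Theorem 5) show that the join of an $n$-vertex graph $F$ with $K_n$ has equidistant number $\omega(F)+n$, where $\omega$ is the clique number. With Theorem 1, this is a reduction from Clique. ∎

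### 3.1 Restricted Topology

Floor plans tend to be sparse. On such topologies, the maximum degree determines the size of the guarantee up to a constant factor, however many vertices there are.

**Theorem 2.** *Let $G$ have maximum degree $\Delta\ge2$, and suppose that every simple minor of $G$ has at most $\rho$ times as many edges as vertices. Then*
$$\frac{\Delta}{2\rho+1}\le\operatorname{eq}(G)\le\rho\Delta+1.$$
*Moreover, $\operatorname{eq}(G)=\Delta$ if $G$ is a tree, and $\Delta/3\le\operatorname{eq}(G)\le3\Delta$ if $G$ is planar.*

*Proof.* An independent set inside the neighborhood of a vertex is equidistant. Every neighborhood induces a $\lfloor2\rho\rfloor$-degenerate graph, which can be colored with at most $2\rho+1$ colors. In a tree, a neighborhood is independent. In a planar graph, it is outerplanar and thus $3$-colorable. This gives the lower bounds. For the upper bounds, we use a standard random contraction.

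**Claim 1.** *If $G$ has an equidistant set $X$ of size $k\ge2$, then it has a simple minor with $k$ vertices and at least $k(k-1)/\Delta$ edges.*

*Proof.* Let $\delta$ be the common distance. The balls of radius $\lfloor(\delta-1)/2\rfloor$ around the vertices of $X$ are connected and disjoint. If $\delta$ is odd, then every two balls are joined by an edge, and $K_k$ is a minor.

If $\delta$ is even, then the midpoint of a shortest path between $v,v'\in X$ is adjacent to the balls of both $v$ and $v'$. By the triangle inequality, it is at distance at least $\delta/2$ from all of $X$, so it lies in no ball. Add each midpoint to one of its at most $\Delta$ adjacent balls, chosen uniformly at random. Any two balls become adjacent with probability at least $2/\Delta$. For some outcome, contracting the enlarged balls gives the required minor. ◀

Claim 1 yields $k(k-1)/\Delta\le\rho k$ for $k=\operatorname{eq}(G)$. For a tree, the minor has at most $k-1$ edges, so $k\le\Delta$. For a planar graph, it has fewer than $3k$ edges, so $k\le3\Delta$. ∎

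### 3.2 Large Topologies

Let $N(k,d)$ be the least $N$ such that every topology with diameter at most $d$ and at least $N$ vertices guarantees envy-freeness for $k$ agents. Example 1 shows that the bound on the diameter cannot be dropped. We first determine two thresholds exactly.

**Theorem 3.** *Let $k\ge3$. Every topology of maximum degree at least $R(k-1,k)$ guarantees envy-freeness for $k$ agents, and some topology of maximum degree $R(k-1,k)-1$ does not. Moreover, $N(k,2)=R(k,k)$.*

*Proof.* Among $R(k-1,k)$ neighbors of a vertex $v$, there is an independent set of size $k$, or a clique of size $k-1$ to which we can add $v$. Either way, we obtain $k$ equidistant vertices. Conversely, take a graph on $R(k-1,k)-1$ vertices with neither structure, and add a vertex adjacent to all of them. The result has diameter at most two and no clique or independent set of size $k$, so Theorem 1 applies.

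Observation 1 gives $N(k,2)\le R(k,k)$. For the other direction, take a graph on $R(k,k)-1$ vertices with no clique or independent set of size $k$. Add edges for as long as this is possible without creating $K_k$. Now any two nonadjacent vertices have at least $k-2\ge1$ common neighbors. The graph thus has diameter two and equidistant number below $k$. ∎

For larger diameters, we arrange Ramsey graphs along a tree, in the spirit of the product colorings used for multicolor Ramsey numbers (Lefmann, 1987).

**Theorem 4.** *For all $k\ge4$ and $d\ge2$, we have $2^{kd/27}\le N(k,d)\le4^{kd}$.*

*Proof.* A graph of maximum degree $\Delta\ge1$ and diameter at most $d$ satisfies
$$|V|\le1+\Delta+\dots+\Delta^d<(\Delta+1)^d.\tag{3}$$
So Theorem 3 gives $N(k,d)\le R(k-1,k)^d\le4^{kd}$.

For the lower bound, let $h=\lfloor d/2\rfloor\ge d/3$. If $k\in\{4,5\}$, take the complete binary tree of height $h$. It has more than $2^h$ vertices, and its equidistant number is at most $3$ by Theorem 2.

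If $k\ge6$, let $s=\lfloor k/2\rfloor\ge k/3$. Take a graph $H$ with $m=\lfloor2^{s/2}\rfloor\ge2^{s/3}$ vertices whose cliques and independent sets have size at most $w=s-1$. Start with the complete $m$-ary tree of height $h$, and place a copy of $H$ on the children of every internal vertex. The resulting graph $G$ has diameter at most $2h\le d$ and more than $m^h\ge2^{kd/27}$ vertices. By Theorem 1, it remains to prove the following.

**Claim 2.** $\operatorname{eq}(G)\le2w+1<k$.

*Proof.* Let $X$ be equidistant with common distance $\delta$, where $|X|\ge2$. Write $T_u$ for the set consisting of $u$ and its descendants. Every path leaving $T_u$ passes through $u$.

Choose a deepest $u$ with $|X\cap T_u|\ge2$, and let $Y=(X\cap T_u)\setminus\{u\}$. Each $v\in Y$ lies in $T_{c(v)}$ for a child $c(v)$ of $u$, and these children are distinct. Put $\ell(v)=\operatorname{dist}(v,c(v))$. For distinct $v,v'\in Y$, we have
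$$\delta=\ell(v)+\ell(v')+\operatorname{dist}(c(v),c(v')),$$
where the last term is $1$ or $2$. Vertices with the same value of $\ell$ therefore correspond to a clique or an independent set of $H$, so there are at most $w$ of them. Moreover, $\ell$ takes at most two values. Indeed, if $|Y|\ge3$, comparing the distances to a third vertex shows that any two values differ by at most $1$. This proves the claim when $X\subseteq T_u$.

Suppose now that $X\not\subseteq T_u$. Then all vertices of $X\cap T_u$ have the same distance $\alpha$ from $u$. Since there are at least two of them, $u\notin X$ and $\delta\le2\alpha$. Also, $\ell$ is constant, so $|Y|\le w$.

Every $z\in X\setminus T_u$ has distance $\delta-\alpha\le\delta/2$ from $u$. Let $f(z)$ be the neighbor of $u$ on a shortest path to $z$. For distinct such vertices $z,z'$, we get
$$\delta\le2(\delta/2-1)+\operatorname{dist}(f(z),f(z')).$$
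Hence the vertices $f(z)$ are distinct and pairwise nonadjacent. Each is the parent or a sibling of $u$, and the parent is adjacent to all siblings. So there are at most $w$ of them, and $|X|\le2w$. ◀ ∎

### 3.3 Bounded Envy

Define $N_t(k,d)$ like $N(k,d)$, but require only envy at most $t$. The proof of Theorem 1 relies on inequalities being exactly tight, so we need a different argument. We use a game whose total cost is constant and whose agents have nearly orthogonal interests, together with the Euclidean form of Talagrand's inequality.

**Lemma 1** (Talagrand, 1995). *Let $\xi$ be a random vector with independent coordinates in $[-1,1]$, and let $C$ be a nonempty closed convex set. Then $\Pr[\xi\in C]\cdot\mathbb E\,e^{\operatorname{dist}(\xi,C)^2/16}\le1$, where the distance is Euclidean.*

By Jensen's inequality, it follows that $\Pr[\xi\in C]\le\exp(-\mathbb E\operatorname{dist}(\xi,C)^2/16)$.

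**Theorem 5.** *For every $\lambda>0$ there is $c>0$ such that $N_{\lambda\sqrt k}(k,2)\ge2^{ck}$ for all sufficiently large $k$.*

*Proof.* Let $m$ be the power of two with $8m\le k<16m$, and let $t=\lambda\sqrt k<4\lambda\sqrt m$. Let $A$ be an $m\times m$ Hadamard matrix, that is, a $\pm1$ matrix for which $A/\sqrt m$ is orthogonal. The game has $4m$ *active* agents $p_i^\alpha$ and $q_j^\beta$, where $i,j\in[m]$ and $\alpha,\beta\in\{+1,-1\}$. Their likes and dislikes are given by
$$s_{p_i^\alpha q_j^\beta}=\alpha\beta A_{ij}=-s_{q_j^\beta p_i^\alpha}.$$
There are no other relationships. The remaining agents, at least $4m$ of them, are *bystanders*.

Given a graph and an allocation, write $[a\sim b]$ for the indicator that $a$ and $b$ occupy adjacent vertices, and let $u(a)=\sum_bs_{ab}[a\sim b]$. Since $s$ is antisymmetric, $\sum_au(a)=0$. Define
$$L_i=u(p_i^+)+u(p_i^-)+2t,\qquad L'_j=u(q_j^+)+u(q_j^-)+2t,$$
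so that $\sum_iL_i+\sum_jL'_j=4mt$. For a bystander $b$, define $\xi^b\in\{-1,0,1\}^m$ by $\xi^b_j=[b\sim q_j^+]-[b\sim q_j^-]$. Call the allocation *calm* if all $L_i$ and $L'_j$ are nonnegative and
$$(A\xi^b)_i\in I_i:=[-u(p_i^-)-t,\ u(p_i^+)+t]\quad\text{for all $i$ and all bystanders $b$.}\tag{4}$$

**Claim 3.** *On a topology of diameter at most two, every allocation with envy at most $t$ is calm.*

*Proof.* On such a topology, the cost of $a$ is a constant minus $u(a)$. If $p_i^\alpha$ swaps with a bystander $b$, her value of $u$ becomes $\alpha(A\xi^b)_i$. The two choices of $\alpha$ give (4). In particular, $I_i$ is nonempty, so its length $L_i$ is nonnegative. The agents $q_j^+$ and $q_j^-$ also have opposite preferences, so the same argument gives $L'_j\ge0$. ◀

**Claim 4.** *There is $\gamma=\gamma(\lambda)>0$ such that, for large $m$, any fixed allocation is calm in the random graph $G(n,1/2)$ with probability at most $e^{-\gamma m^2/8}$.*

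*Proof.* Reveal the edges between the locations of the active agents. This determines all $L_i$, $L'_j$ and $I_i$, and we may assume that all $L_i$ and $L'_j$ are nonnegative. Then $\sum_iL_i\le4mt$, so at least $m/2$ indices satisfy $L_i\le8t<32\lambda\sqrt m$. Call them *short*.

The vectors $\xi^b$ are independent copies of a vector $\xi$ whose coordinates are independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $C=\{z\in\mathbb R^m:(Az)_i\in I_i\text{ for all }i\}$, which is nonempty, closed and convex. Put $Z_i=(A\xi)_i/\sqrt m$. By orthogonality,
$$\operatorname{dist}(\xi,C)^2=\sum_i\operatorname{dist}\big(Z_i,\ I_i/\sqrt m\big)^2.$$
Each $Z_i$ is distributed as $(\xi_1+\dots+\xi_m)/\sqrt m$. By the central limit theorem, there is $\gamma=\gamma(\lambda)>0$ such that, for large $m$, each of the events $Z_i\ge16\lambda+1$ and $Z_i\le-16\lambda-1$ has probability at least $\gamma$.

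For a short index, $I_i/\sqrt m$ is contained in $(-\infty,16\lambda]$ or in $[-16\lambda,\infty)$. Its term in the sum therefore has expectation at least $\gamma$, and $\mathbb E\operatorname{dist}(\xi,C)^2\ge\gamma m/2$. Lemma 1 gives $\Pr[\xi\in C]\le e^{-\gamma m/32}$. As there are at least $4m$ bystanders, the claim follows. ◀

Take $n=\lfloor e^{\gamma m/256}\rfloor$, which is exponential in $k$. There are at most $n^{16m}\le e^{\gamma m^2/16}$ allocations, so the probability that some allocation is calm tends to zero. The probability that some two vertices have no common neighbor is at most $n^2(3/4)^{n-2}$, which also tends to zero. For large $k$, some $n$-vertex topology of diameter at most two thus has no calm allocation, and Claim 3 completes the proof. ∎

With slightly more envy, a random allocation works, provided that it is drawn from a subgraph whose degrees are almost equal. The next lemma is an additive variant of a result of Alon et al. (2008, Theorem 1.2). Like theirs, the proof passes to a locally densest subgraph and deletes its vertices of high degree.

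**Lemma 2.** *Let $0<\varepsilon\le1/2$. Every graph on $D\ge\varepsilon^{-2}e^{1/\varepsilon^2}$ vertices has an induced subgraph on $w\ge\frac12De^{-1/\varepsilon^2}$ vertices whose degrees differ by at most $4\varepsilon w$.*

*Proof.* For a nonempty vertex set $U$ spanning $e(U)$ edges, let $p(U)=2e(U)/|U|^2\in[0,1]$. Choose $U$ maximizing $p(U)+\varepsilon^2\ln|U|$, and write $u=|U|$ and $p=p(U)$. Comparison with the whole vertex set gives $u\ge De^{-1/\varepsilon^2}\ge\varepsilon^{-2}$. Comparison with $U\setminus\{v\}$ gives
$$\frac{pu^2-2\deg_U(v)}{(u-1)^2}\le p+\varepsilon^2\ln\frac u{u-1}\le p+\frac{\varepsilon^2}{u-1}.$$
Hence $2\deg_U(v)\ge2pu-1-\varepsilon^2u$, so every degree is at least $\mu=pu-\varepsilon^2u$.

The average degree is $\mu+\varepsilon^2u$. Therefore at most $\varepsilon u$ vertices have degree above $\mu+\varepsilon u$. After deleting them, we have $w\ge u/2$ vertices, all with degrees in $[\mu-\varepsilon u,\mu+\varepsilon u]$. ∎

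**Theorem 6.** *Let $k\ge3$ and $5\sqrt{k\ln k}\le t\le k$, and put $D=\lceil4k^2e^{64k^2/t^2}\rceil$. Every topology of maximum degree at least $D$ guarantees envy at most $t$ for $k$ agents. Consequently, $N_t(k,d)\le D^d=2^{O(dk/\log k)}$ for all $d\ge2$.*

*Proof.* Let $\varepsilon=t/(8k)$, so that $\varepsilon^{-2}\le4k^2$. Apply Lemma 2 to a neighborhood of size at least $D$. We obtain a set $W$ with $|W|\ge2k^2$ whose internal degrees differ by at most $4\varepsilon|W|$. All distances within $W$ are $1$ or $2$, so we may treat the given game as one with likes and dislikes.

Place the agents independently and uniformly in $W$. Two of them collide with probability below $1/4$. If none do, the envy of $a$ towards $c$ is
$$\sum_{b\ne a,c}s_{ab}\big([c\sim b]-[a\sim b]\big).$$
Given only the locations of $a$ and $c$, the terms of this sum are independent, lie in $[-1,1]$, and have mean at most $4\varepsilon$ each. So the sum has mean at most $t/2$. By Hoeffding's inequality, it exceeds $t$ with probability at most $e^{-t^2/(8k)}\le k^{-3}$. The total failure probability is below $1/4+1/k<1$. The bound on $N_t(k,d)$ follows from (3). ∎

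### 3.4 Restricted Preferences

The seniority game has large relationship sets. If dislikes are allowed, two relationships per agent suffice. In the *cyclic game*, each agent $a$ likes $a+1$ and dislikes $a-1$, with indices taken modulo $k$. Deligkas et al. (2026a, Proposition 6) use its three-agent version on a three-vertex path.

**Theorem 7.** *For $k\ge3$, every envy-free allocation of the cyclic game occupies an equidistant set. Hence Theorem 1 also holds with the cyclic game in place of the seniority game.*

*Proof.* Agent $a$ envies neither $a-1$ nor $a+1$, so (1) gives
$$x_{a,a+1}\le x_{a-1,a+1}\le x_{a-1,a}.$$
Going around the cycle, all these distances have a common value $\delta$.

Fix an agent $c$, and let $z_j=x_{c,c+j}$ for $j\in[k-1]$. We know that $z_1=z_2=z_{k-2}=z_{k-1}=\delta$. For $1\le j\le k-3$, agent $c+j+1$ does not envy $c$, which gives $z_j\le z_{j+2}$. Along each parity class, the sequence is therefore nondecreasing, and it starts and ends with $\delta$. So it is constant. ∎

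The seniority game becomes acyclic if we make $M_1$ empty. Acyclic games always have jump stable and swap stable allocations (Deligkas et al., 2026a, Theorem 16), yet they can still require exponentially many vertices for envy-freeness.

**Proposition 1.** *Let $k\ge3$, and let $G$ have diameter at most two and $\operatorname{eq}(G)\le k/2$. Then the seniority game with $M_1=\emptyset$ has no envy-free allocation on $G$.*

*Proof.* Given an envy-free allocation, call two agents adjacent if their locations are. By (1), agent $j$ has at least as many neighbors in $[j-1]\setminus\{c\}$ as $c$ does, for every $c\ne j$.

The agents do not form an independent set, so there is a first agent $i$ who has a neighbor. This neighbor is a later agent. Either it is $i+1$, or agent $i+1$ does not envy it. In both cases, $i+1$ is adjacent to $i$.

Suppose that $K=\{i,\dots,j-1\}$ is a clique with $|K|\ge2$. For each $c\in K$, agent $j$ does not envy $c$ and is therefore adjacent to all of $K\setminus\{c\}$. Two choices of $c$ show that $K\cup\{j\}$ is a clique. By induction, $\{i,\dots,k\}$ is a clique, while $[i]$ is independent. One of them has more than $k/2$ agents, a contradiction. ∎

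By Theorem 3, such topologies can have $2^{\Omega(k)}$ vertices.

## 4 Jump and Swap Stability

Deligkas et al. (2026a, Proposition 1) also consider allocations that are envy-free and jump stable at once. Here too, a guarantee is possible only when one allocation serves all games. A vertex is *dominating* if it is adjacent to all other vertices.

**Theorem 8.** *For $k\ge4$, a topology guarantees an envy-free and jump stable allocation for $k$ agents if and only if it has at least $k$ dominating vertices.*

*Proof.* If all agents occupy dominating vertices, then all their distances remain $1$ after any single swap or jump. For the converse, consider the following game.

| Agent | Likes | Dislikes |
|---|---|---|
| $1$ | $2,3$ | $4$ |
| $2$ | $3$ | $1$ |
| $3$ | $4$ | $2$ |
| $4$ | nobody | $2,3,5,\dots,k$ |
| $j\ge5$ | $4$ | nobody |

A *move* of an agent to another vertex is a jump if that vertex is empty, and a swap otherwise. Let $\pi$ be envy-free and jump stable, so that no move benefits the moving agent.

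Each $j\ge5$ is adjacent to agent $4$, since she could otherwise move to a neighbor of $\pi(4)$. Thus no move of agent $4$ increases the part of her cost that comes from the agents $j\ge5$. Consequently, no move decreases the remaining part. In the next two claims, we may therefore disregard her dislike of these agents.

**Claim 5.** *The locations of agents $1,2,3,4$ are equidistant.*

*Proof.* We apply (1) to various pairs $(a,c)$. The pairs $(3,2)$, $(3,4)$ and $(4,2)$ give
$$x_{34}\le x_{24}\le x_{23}\le x_{34}.$$
Let $\delta$ be the common value. The pairs $(2,1)$ and $(2,3)$ give $\delta\le x_{13}\le x_{12}$, while $(4,1)$ gives $x_{12}+x_{13}\le2\delta$. Hence $x_{12}=x_{13}=\delta$. Finally, $(1,3)$ gives $x_{12}-x_{14}\le x_{23}-x_{34}$, and $(2,4)$ gives $x_{23}-x_{12}\le x_{34}-x_{14}$. So $x_{14}=\delta$ as well. ◀

**Claim 6.** *The locations of agents $1,2,3,4$ are dominating.*

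*Proof.* Let $v$ be any vertex other than these four, and put $z_a=\operatorname{dist}(v,\pi(a))-\delta$. Agents $1,2,3,4$ do not gain by moving to $v$, which gives, in this order,
$$z_2+z_3\ge z_4,\qquad z_3\ge z_1,\qquad z_4\ge z_2,\qquad z_2+z_3\le0.$$
The first and third inequalities imply $z_3\ge0$. If $\delta\ge2$, then a neighbor of $\pi(3)$ is a valid choice of $v$ with $z_3<0$. Hence $\delta=1$, and so all $z_a$ are nonnegative. The last inequality now gives $z_2=z_3=0$, and the first two give $z_4=z_1=0$. ◀

By Claim 6, no move of agent $4$ changes her distances to agents $2$ and $3$. If the location of some $j\ge5$ had a non-neighbor, agent $4$ would gain by moving there. So all $k$ locations are dominating. ∎

The theorem needs both four agents and the combination of the two notions. Below, we write $\sigma_a=\sum_bs_{ab}$.

**Proposition 2.** *A star with at least $k$ leaves guarantees envy-freeness for $k$ agents, and it also guarantees jump stability for $k$ agents. Moreover, some topology with only two dominating vertices guarantees both together for three agents.*

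*Proof.* All topologies in this proof have diameter at most two. The leaves of a star are equidistant, which gives envy-freeness. If all $\sigma_a\le0$, then placing everybody on leaves is also jump stable. Otherwise, we obtain jump stability by placing an agent with $\sigma_a>0$ at the center and the others on leaves.

For the second statement, join both ends of an edge to an independent set $I$ of size three. If nobody dislikes some agent, place her in $I$ and the others on the dominating vertices. If all $\sigma_a\le0$, place everybody in $I$. In both cases, the locations are equidistant and no jump is beneficial.

In the remaining case, some agent has $\sigma_a>0$ and hence dislikes nobody, so the other two dislike each other. Place $a$ on a dominating vertex and the other two in $I$. Then $a$ has cost zero. The other two are as far apart as possible, and neither can change her distance to $a$. ∎

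We now turn to swap stability. For three agents, it is no easier to guarantee than envy-freeness.

**Proposition 3.** *Every swap stable allocation of the three-agent cyclic game occupies an equidistant set. Consequently, a topology guarantees swap stability for three agents if and only if it guarantees envy-freeness for three agents.*

*Proof.* Agent $a$ dislikes $a+2$, while agent $a+1$ likes her. So $a$ and $a+1$ both gain from a swap exactly when $x_{a+1,a+2}>x_{a,a+2}$. Swap stability therefore gives $x_{23}\le x_{13}\le x_{12}\le x_{23}$. The second statement follows from Observation 1, since envy-free allocations are swap stable. ∎

With four agents, knowing the preferences starts to help.

**Proposition 4.** *There is a topology that guarantees swap stability, but not envy-freeness, for four agents.*

*Proof.* Take a triangle $v_1v_2v_3$ and a star with center $z$ and leaves $u_1,u_2,u_3$. Add the edges $u_1v_1$, $u_2v_2$, $u_3v_3$ and $u_3v_1$. This graph has diameter two and no clique or independent set of size four. By Theorem 1, it does not guarantee envy-freeness.

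Place an agent $a$ on $z$ and the others on $u_1,u_2,u_3$. Only swaps involving $a$ change any distance. A swap with $c$ increases the cost of $a$ by $\sigma_a-s_{ac}$ and decreases that of $c$ by $\sigma_c-s_{ca}$. So the allocation is swap stable if $\sigma_a\ge1$. Using $v_1,v_2,v_3$ instead reverses both changes and gives a swap stable allocation if $\sigma_a\le-1$.

Assume, then, that all $\sigma_a=0$. The first allocation is swap stable unless $a$ likes an agent $c(a)$ who dislikes $a$. If this happens for every $a$, then every agent has exactly one like and one dislike. Thus $c$ is a permutation without cycles of length one or two, and the game is the cyclic game up to renaming. Place its agents in order around the induced cycle $zu_1v_1u_3$. A swap of opposite agents changes nothing, and a swap of $a$ and $a+1$ harms $a+1$. ∎

Nevertheless, the threshold at diameter two remains $2^{\Theta(k)}$. The upper bound is Theorem 3, and the lower bound is as follows.

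**Theorem 9.** *For all sufficiently large $k$, some topology of diameter two with at least $2^{k/200}$ vertices does not guarantee swap stability for $k$ agents.*

*Proof.* Form $m=\lfloor k/3\rfloor$ disjoint triples of agents, each playing its own cyclic game. Any remaining agents have no relationships. In each triple, fix a leader $a$, and let $a^+$ and $a^-$ be the agents she likes and dislikes. Two triples with leaders $a$ and $c$ *clash* if $c$ is adjacent to $a^+$ but not to $a^-$, and $a$ is adjacent to $c^+$ but not to $c^-$.

In a swap stable allocation, each triple is equidistant by Proposition 3. The leaders of two clashing triples would then both gain from a swap, so there is no clash.

Fix an allocation of the triples in $G(n,1/2)$, where $n=\lceil2^{k/200}\rceil$. Each pair of triples clashes with probability $1/16$, and these events depend on disjoint sets of edges. The probability that some allocation has no clash is thus at most
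$$n^{3m}\,(15/16)^{m(m-1)/2}.$$
This tends to zero because $\frac1{18}\log_2\frac{16}{15}>\frac1{200}$. Since $G(n,1/2)$ has diameter two with probability tending to one, the required topology exists. ∎

## 5 Discussion

We have characterized the topologies that guarantee envy-freeness, alone for $k\ge3$ and together with jump stability for $k\ge4$. In both cases, learning the preferences gives the planner no advantage in the worst case. Several questions remain open.

**Swap and jump stability alone.** We have no general characterization for either notion, and Propositions 2 and 4 show that the answers differ from those above. We also do not know whether the threshold for swap stability at diameter $d$ is $2^{\Theta(kd)}$.

**The amount of envy.** Theorems 5 and 6 place the end of the exponential regime between the orders $\sqrt k$ and $\sqrt{k\log k}$. Is $N_t(k,2)=2^{o(k)}$ whenever $t/\sqrt k\to\infty$?

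**Symmetric preferences.** All our lower bounds use asymmetric games. If everybody likes everybody and the diameter is two, then by (1) an allocation is envy-free exactly when it occupies a regular induced subgraph. The threshold for symmetric games is therefore at least the number of vertices needed to force such a subgraph of order $k$. Estimating that number goes back to Erdős, Fajtlowicz and Staton; see Alon et al. (2008) and Dyson and McKay (2026). Are the two quantities polynomially related?

## References

A. Abiad, A. Jabal Ameli, and L. Reijnders. The clique number of the exact distance $t$-power graph: complexity and eigenvalue bounds. arXiv:2402.00189, 2024.

N. Alon, M. Krivelevich, and B. Sudakov. Large nearly regular induced subgraphs. *SIAM Journal on Discrete Mathematics*, 22(4):1325–1337, 2008.

H. Aziz, H. Chan, P. Lederer, S. Narang, and T. Walsh. Distance preservation games. In *IJCAI '25*, pages 3735–3743, 2025a.

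H. Aziz, G. Lisowski, M. Suzuki, and J. Vollen. Neighborhood stability in assignments on graphs. In *AAMAS '25*, pages 2420–2422, 2025b.

D. Berriaud, A. Constantinescu, and R. Wattenhofer. Stable dinner party seating arrangements. In *WINE '23*, pages 3–20, 2023.

H. L. Bodlaender, T. Hanaka, L. Jaffke, H. Ono, Y. Otachi, and T. C. van der Zanden. Hedonic seat arrangement problems. *Autonomous Agents and Multi-Agent Systems*, 39(2):33, 2025.

M. Bullinger and W. Suksompong. Topological distance games. *Theoretical Computer Science*, 981:114238, 2024.

U. Chandran S. V., S. Klavžar, and J. Tuite. The general position problem: a survey. arXiv:2501.19385, 2025.

A. Deligkas, E. Eiben, T.-L. Goldsmith, D. Knop, and Š. Schierreich. Stability in distance preservation games on graphs. arXiv:2602.15784, 2026a. Extended abstract in *AAMAS '26*.

A. Deligkas, E. Eiben, Š. Schierreich, and A. A. Voudouris. Network allocation games with anonymous preferences. arXiv:2607.23248, 2026b.

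P. W. Dyson and B. D. McKay. Ramsey numbers for regular induced subgraphs. arXiv:2604.08215, 2026.

P. Erdős. Some remarks on the theory of graphs. *Bulletin of the American Mathematical Society*, 53:292–294, 1947.

P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

F. Glitzner. Designing pairwise-stable agent seating arrangements. arXiv:2607.27102, 2026.

J. van den Heuvel, H. A. Kierstead, and D. A. Quiroz. Chromatic numbers of exact distance graphs. *Journal of Combinatorial Theory, Series B*, 134:143–163, 2019.

H. Lefmann. A note on Ramsey numbers. *Studia Scientiarum Mathematicarum Hungarica*, 22:445–446, 1987.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.
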